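# SHARP LIMITS ON AVERAGE-PRESERVING PROTOCOLS FOR THE DIFFUSION ADAPTIVE PROJECTED SUBGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far the consensus matrices of the diffusion adaptive projected subgradient method can be relaxed or redesigned. The costs are convex and time varying, and they share a minimizer in a space of dimension at least two. The step size $\mu\in(0,2)$ is constant. The matrices are real, have unit row and column sums, and are chosen before the costs. For every periodic sequence of matrices, we find the exact worst-case total squared disagreement from a common initial estimate. For a fixed matrix $P$ whose powers converge to the averaging matrix $J$, the stability threshold is $w_{2/\mu}(P-J)=1$, where $w_\rho$ is the Sz.-Nagy–Foiaş operator radius. If $\mu\ge1$, the worst-case total disagreement of every time-varying sequence is matched or improved by a fixed matrix on the same graph. If $\mu<1$, sequences of norm-one matrices gain at most the factor $(2-\mu)/\mu$, and this factor is approached on long paths.

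*Index Terms*— distributed algorithms, consensus, lower bounds, numerical radius

## 1. INTRODUCTION

In a diffusion network, every node corrects its estimate with local data and then combines it with the estimates of its neighbors. Cavalcante, Yamada, and Mulgrew [1] use a relaxed subgradient projection for the correction, and they allow time-varying costs and real combination weights. They prove asymptotic optimality and consensus when every combination matrix contracts the disagreement, uniformly in the spectral norm. They also suggest looking for more efficient diffusion protocols. Two questions arise: which matrices can be used, and how much can a better protocol gain?

Later studies of this method [2, 3] give further sufficient conditions for convergence. Rates are known for projected consensus with stochastic matrices and fixed sets satisfying a regularity condition [4, 5]. Protocol design is better understood for plain averaging. There, the best fixed symmetric matrix solves a convex program [6], and time-invariant local updates need order $N^2$ iterations on a path with $N$ nodes [7]. Time-varying weights [8] and lifted walks [9] need only order $N$. The lower bounds for time-varying networks in [10] concern the worst sequence of matrices, so they do not limit what a designer can achieve.

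Here we answer both questions for average-preserving matrices chosen in advance, in the worst case over time-varying costs in dimension at least two. For a fixed matrix, the spectral norm in [1] can be replaced by an operator radius that depends on the step size, and the resulting threshold is sharp (Theorem 2). For $\mu=1$ this radius is the numerical radius. We then show that time-varying weights cannot reduce the worst-case total disagreement when $\mu\ge1$. For $\mu<1$ we find the largest gain available to norm-one matrices (Theorems 3 and 4).

Our upper bounds are energy arguments of the kind behind the circle criterion [11]. The main contribution is their converse. Converses of such criteria are known for structured perturbations that may have memory [12, 13]. In our setting each node can only make a memoryless relaxed projection. We show that such projections still attain, in the plane, the bound obtained by adding the inequalities of all nodes. The construction resembles the Zeno effect [14]: a small disagreement is maintained at a cost that is only quadratic in its size.

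## 2. BASIC TOOLS IN OPERATOR THEORY

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For $N\ge2$, let $\mathbf 1\in\mathbb R^N$ be the vector of ones, $J:=\mathbf 1\mathbf 1^T/N$, and $Z:=\{v\in\mathbb R^N\mid Jv=0\}$.

For $\rho\ge1$, an $N\times N$ matrix $X$ belongs to the class $\mathcal C_\rho$ if there is a unitary operator $U$, on a Hilbert space containing $\mathbb C^N$, such that
$$X^nv=\rho\,\Pi U^nv\qquad(n\ge1,\ v\in\mathbb C^N).$$
Here $\Pi$ is the orthogonal projection onto $\mathbb C^N$. The *operator radius* is $w_\rho(X):=\inf\{r>0\mid X/r\in\mathcal C_\rho\}$.

**Fact 1** ([15, Ch. I, Sects. 7 and 11], [16])

1. A real matrix $X$ belongs to $\mathcal C_\rho$ if and only if every finite sequence $s[i]\in\mathbb R^N$ satisfies
$$\rho\sum_i\|s[i]\|^2+2\sum_{n<i}\langle X^{i-n}s[n],s[i]\rangle\ge0.\tag{1}$$
2. For $r>0$, we have $X/r\in\mathcal C_\rho$ if and only if $w_\rho(X)\le r$.
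3. We have $w_1(X)=\|X\|_2$ and $w_2(X)=\max\{|v^*Xv|: v\in\mathbb C^N,\ \|v\|=1\}$. The radius is nonincreasing in $\rho$ and tends to the spectral radius as $\rho\to\infty$.

The first item is the dilation theorem for positive definite functions on the integers.

## 3. WORST-CASE ANALYSIS

### 3.1. Problem formulation

Fix $M\ge2$, $\mu\in(0,2)$, and $\delta>0$, and put
$$\rho:=2/\mu,\qquad c:=\rho-1=(2-\mu)/\mu .$$
At time $i$, node $k\in\{1,\dots,N\}$ has an estimate $h_k[i]\in\mathbb R^M$ and a convex cost $\Theta_k[i]:\mathbb R^M\to[0,\infty)$. We assume that some $h^\star$ minimizes all these costs. Let $g_k[i]\in\partial\Theta_k[i](h_k[i])$ and $\theta_k[i]:=\Theta_k[i](h_k[i])-\Theta_k[i](h^\star)$. The method of [1] is
$$\psi[i+1]=P[i]\big(\psi[i]+\Delta[i]\big),\qquad \Delta_k[i]:=-\frac{\mu\,\theta_k[i]}{\|g_k[i]\|^2+\delta}\,g_k[i],\tag{2}$$
where $\psi[i],\Delta[i]\in\mathbb R^{N\times M}$ have rows $h_k[i]^T$ and $\Delta_k[i]^T$. We call any such sequence a *run*, and we put $\psi^\star:=\mathbf 1h^{\star T}$.

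**Definition 1** A *protocol* is a sequence $P[i]\in\mathbb R^{N\times N}$, independent of the costs, with $P[i]\mathbf 1=P[i]^T\mathbf 1=\mathbf 1$. Put $X[i]:=P[i]-J$ and $\Phi(i,n):=X[i-1]\cdots X[n]$, with $\Phi(n,n):=I$. The protocol is

i) *compatible* with a directed graph if $P[i]_{kl}=0$ whenever $l\ne k$ and $(l,k)$ is not an edge;

ii) *stable* if there are $C_0\ge1$ and $\lambda\in(0,1)$ such that $\|\Phi(i,n)\|_2\le C_0\lambda^{i-n}$ for all $i\ge n$.

The standing assumptions of [1] are $P[i]\mathbf 1=\mathbf 1$ and $\|P[i]\|_2=1$. They imply $P[i]^T\mathbf 1=\mathbf 1$, because $\|P[i]^T\mathbf 1-\mathbf 1\|^2=\|P[i]^T\mathbf 1\|^2-N\le0$. Consensus is proved there under the further assumption $\sup_i\|X[i]\|_2<1$.

**Definition 2** The *worst-case total disagreement* $\mathcal D$ of a protocol is the least nonnegative constant such that
$$\sum_{i\ge0}\|(I-J)\psi[i]\|^2\le\mathcal D\,\|\psi[0]-\psi^\star\|^2$$
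for every run with $h_1[0]=\dots=h_N[0]$ and every common minimizer $h^\star$. If there is no such constant, $\mathcal D:=\infty$.

In the terminology of [1], $\mathcal D$ compares the accumulated mean square distance to consensus with the initial mean square error.

### 3.2. A linear test system

We compare (2) with a linear system that involves no costs.

**Definition 3** An *input* is a sequence $s[i]\in Z$. Its *response* $e$ is given by
$$e[0]=0,\qquad f[i]:=e[i]+s[i],\qquad e[i+1]=X[i]f[i].$$
Define
$$q[i]:=2\langle e[i],s[i]\rangle+\rho\|s[i]\|^2=\|f[i]\|^2-\|e[i]\|^2+c\|f[i]-e[i]\|^2,\tag{3}$$
and let $Q_T:=\sum_{i<T}q[i]$ and $E_T:=\sum_{i<T}\|e[i]\|^2$. We denote by $\mathcal K$ the least $K\ge0$ such that $E_T\le KQ_T$ for all inputs and all $T$. If there is none, $\mathcal K:=\infty$.

Completing squares gives
$$Q_T\ge-\frac{E_T}{\rho},\qquad \frac\rho2\sum_{i<T}\|s[i]\|^2\le Q_T+\frac2\rho E_T .\tag{4}$$
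If $\mathcal K<\infty$, then $Q_T\ge0$ for every input. (If $\mathcal K=0$, this holds because all responses vanish.) For a stable protocol, put $\Gamma:=C_0/(1-\lambda)$. Then $\|e[i]\|\le\Gamma\max_{n<i}\|s[n]\|$ for $i\ge1$.

From now on we translate $h^\star$ to the origin. All our constructions use only two coordinates of $\mathbb R^M$.

**Lemma 1** (Admissible steps)

1. Every run satisfies $2\langle h_k[i],\Delta_k[i]\rangle+\rho\|\Delta_k[i]\|^2\le0$.
2. Let $\rho'>\rho$, and define $L>0$ by $L^2/(L^2+\delta)=\rho/\rho'$. Suppose that $2\langle h,\Delta\rangle+\rho'\|\Delta\|^2\le0$. Then some nonnegative, convex, $L$-Lipschitz cost that vanishes at $0$ produces the step $\Delta$ at $h$. Its value at $h$ is $L\rho'\|\Delta\|/2$.

*Proof.* Omit the indices and put $\alpha:=\theta/(\|g\|^2+\delta)$. Convexity gives $\theta\le\langle g,h\rangle$, so the expression in item 1 is at most $-2\mu\alpha(\theta-\alpha\|g\|^2)\le0$.

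For item 2, use the zero cost if $\Delta=0$. Otherwise use
$$\Theta(y):=L\max\Big\{0,\ \Big\langle h+\frac{\rho'}2\Delta-y,\ \frac{\Delta}{\|\Delta\|}\Big\rangle\Big\}.$$
The hypothesis gives $\Theta(0)=0$. At $h$, this cost has the stated value and the gradient $-L\Delta/\|\Delta\|$. The step is therefore $(\rho'/\rho)L^2(L^2+\delta)^{-1}\Delta=\Delta$. ∎

The next lemma reproduces any small input in the second coordinate. The first coordinate is adjusted so that the inequality of Lemma 1 holds at each node separately. The network averages these adjustments, so only their sum matters.

**Lemma 2** (Realization in the plane) Let the protocol be stable and let $\eta\in(0,1)$. There is $\varepsilon_0>0$ with the following property. Suppose that $\|s[i]\|\le1$ for all $i$, that $0<\varepsilon\le\varepsilon_0$, and that, for some $T\le\infty$,
$$\varepsilon^2(Q_i/N+\eta i)\le1-\eta\quad\text{for all integers }0\le i\le T.\tag{5}$$
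Then there is a run with bounded subgradients, starting from $h_k[0]=(1,0)$, such that for these $i$ the second column of $\psi[i]$ is $\varepsilon e[i]$ and
$$\|\psi[i]\|^2\ge N-\varepsilon^2(Q_i+N\eta i).\tag{6}$$
For $i<T$, the second column of $\Delta[i]$ is $\varepsilon s[i]$.

*Proof.* Write $h_k[i]=(p_k[i],\varepsilon e_k[i])$, and let $\bar p[i]$ be the mean of the $p_k[i]$. Put $q_k[i]:=2e_k[i]s_k[i]+\rho s_k[i]^2$. Then $\sum_kq_k[i]=q[i]$ and $|q_k[i]|\le2\Gamma+\rho$. For $i<T$, prescribe the steps
$$\Delta_k[i]:=(-d_k[i],\ \varepsilon s_k[i]),\qquad d_k[i]:=\frac{\varepsilon^2(q_k[i]+\eta)}{2\bar p[i]} .$$
The second column then evolves as required.

We first show by induction that
$$\bar p[i]>0,\qquad \bar p[i]^2\ge1-\varepsilon^2(Q_i/N+\eta i)\ge\eta.\tag{7}$$
This is clear for $i=0$. If it holds up to a time $i<T$, then $\|d[n]\|\le C_1\varepsilon^2$ for $n\le i$, where $C_1:=\sqrt N(2\Gamma+\rho+1)/(2\sqrt\eta)$. The protocol preserves means, so
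$$\bar p[i+1]=\bar p[i]-\frac{\varepsilon^2(q[i]/N+\eta)}{2\bar p[i]} .$$
This is positive if $C_1\varepsilon_0^2<\sqrt\eta$. Its square is at least $\bar p[i]^2-\varepsilon^2(q[i]/N+\eta)$. Together with (5), this proves (7), and (6) follows.

It remains to check that the steps are admissible. The vector $(I-J)p[i]$ is the response to the input $-(I-J)d$. Hence $|p_k[i]-\bar p[i]|\le\Gamma C_1\varepsilon^2$. With $\rho':=\rho+\eta/2$, and omitting $i$, we obtain
$$\begin{aligned}2\langle h_k,\Delta_k\rangle+\rho'\|\Delta_k\|^2&=-\varepsilon^2\eta\,(1-s_k^2/2)-2(p_k-\bar p)d_k+\rho'd_k^2\\&\le-\varepsilon^2\eta/2+(2\Gamma+\rho')C_1^2\varepsilon^4 .\end{aligned}$$
This is nonpositive once $\varepsilon_0$ is small, with a threshold that depends on neither the input nor $T$. Lemma 1 now supplies the costs, all with the same $L$. If $T$ is finite, use zero costs from time $T$ on. ∎

**Lemma 3** (Converse inequality) Consider any protocol with $\mathcal D<\infty$. Then the protocol is stable, and every bounded input satisfies
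$$E_T\le\mathcal D\,Q_T+o(T)\qquad(T\to\infty).\tag{8}$$

*Proof.* Fix $\rho'>\rho$, a time $n$, and a unit vector $v\in Z$. Start every node at $(1,0)$. Use zero costs except at time $n$, when the steps are $\Delta_k=(-1,v_k)/\rho'$. Lemma 1 permits these steps. By Definition 2 and homogeneity,
$$\sum_{i\ge n}\|\Phi(i,n)v\|^2\le C\|v\|^2\quad(v\in Z,\ n\ge0),\qquad C:=2+\rho'^2N\mathcal D .$$
We now use the argument of Datko [17]. The tails $V_i:=\sum_{l\ge i}\|\Phi(l,n)v\|^2$ satisfy
$$V_i\le C\|\Phi(i,n)v\|^2=C(V_i-V_{i+1}).$$
Thus $\|\Phi(i,n)v\|^2\le V_i\le C(1-1/C)^{i-n}\|v\|^2$. Since $X[n]\mathbf 1=0$, the protocol is stable.

To prove (8), assume by scaling that $\|s[i]\|\le1$. Let $Q_T^*:=\max_{0\le i\le T}Q_i$, so that $0\le Q_T^*\le(2\Gamma+\rho)T$. Fix $\eta\in(0,1)$ and take
$$\varepsilon^2:=\frac{1-\eta}{Q_T^*/N+\eta T}\le\frac1{\eta T}.$$
For large $T$, Lemma 2 applies, and Definition 2 gives $\varepsilon^2E_T\le N\mathcal D$. Hence $E_T\le\mathcal D(Q_T^*+N\eta T)/(1-\eta)$. Since $\eta$ is arbitrary,
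$$E_T\le\mathcal D\,Q_T^*+o(T),\tag{9}$$
uniformly over inputs bounded by one.

Choose $m\le T$ with $Q_m=Q_T^*$. Let $s'$ equal zero before time $m$ and equal $s$ from then on, and mark its associated quantities with primes. For $i\ge m$ we have $e[i]-e'[i]=\Phi(i,m)e[m]$, and therefore
$$|Q'_i-(Q_i-Q_m)|\le2\Gamma^2 .$$
It follows that $\max_{i\le T}Q'_i\le2\Gamma^2$. Applying (9) to $s'$ gives $E'_T=o(T)$, and then (4) gives $Q'_T\ge-o(T)$. Consequently $Q_T^*\le Q_T+o(T)$, and (8) follows from (9). ∎

### 3.3. Exact behavior of the method

**Theorem 1** (Reduction to the test system) For any protocol, the following hold.

(a) (Boundedness) If $Q_T\ge0$ for all inputs and all $T$, every run is bounded.

(b) (Optimality and consensus) If $\mathcal K<\infty$, then $\mathcal D\le\mathcal K$. Moreover, every run, from any initial estimates, satisfies $\sum_i\|(I-J)\psi[i]\|^2<\infty$. If its subgradients are bounded, then $\theta_k[i]\to0$ for every $k$.

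(c) (Exactness) If the protocol is periodic, then $\mathcal D=\mathcal K$.

(d) (Divergence) Suppose that the protocol is periodic and stable, and that $Q_T<0$ for some input and some $T$. Then there is an unbounded run, with a common initial estimate and bounded subgradients, in which neither $(I-J)\psi[i]$ nor $\sum_k\theta_k[i]$ tends to zero.

*Proof.* For a run, put $a:=J\psi$, $b:=J\Delta$, $e:=\psi-a$, and $s:=\Delta-b$. Then $a[i+1]=a[i]+b[i]$ and $e[i+1]=X[i](e[i]+s[i])$. Adding the inequalities of Lemma 1 over the nodes gives
$$\|a[i+1]\|^2+c\|b[i]\|^2+q[i]\le\|a[i]\|^2,$$
where $q[i]$ is summed over the $M$ columns.

If $e[0]\neq0$, replace $(e[0],s[0])$ by $(0,e[0]+s[0])$. This changes $q[0]$ but no later quantity, and each column is now an instance of Definition 3. Thus, for $T\ge1$,
$$\|a[T]\|^2+c\sum_{i<T}\|b[i]\|^2+Q_T\le C.\tag{10}$$
The constant $C$ does not depend on $T$, and it equals $\|\psi[0]\|^2$ for a common initial estimate.

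(a) By (10), $a[T]$ is bounded and $Q_T\le C$. Append the input $-e[T]/\rho$ at time $T$. The hypothesis gives $Q_T-\|e[T]\|^2/\rho\ge0$, so $e[T]$ is bounded too.

(b) We have $E_T\le\mathcal KC$, which proves the first two claims. By (4) and (10), $\Delta[i]\to0$. By (a), $\|h_k[i]\|\le R$ for some $R>0$, so $\theta_k[i]\le R\|g_k[i]\|$. Hence
$$\|\Delta_k[i]\|\ge\frac{\mu\,\theta_k[i]^2}{R(\|g_k[i]\|^2+\delta)},$$
which proves the last claim.

For (c) and (d), consider a stable periodic protocol and an input of length $T$, scaled to be bounded by one. Let $m\ge T$ be a multiple of the period. Pad the input with zeros to length $m$, and repeat it forever. At the start of each block the response has norm $O(\lambda^m)$. Also, $q[i]=0$ whenever $s[i]=0$. The repeated input therefore satisfies, uniformly in $n$,
$$\widetilde Q_{nm}=n\big(Q_T+O(\lambda^m)\big),\qquad \widetilde E_{nm}\ge n\big(E_T-O(\lambda^m)\big).\tag{11}$$

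(c) By (b), it suffices to show that $\mathcal K\le\mathcal D$ when $\mathcal D<\infty$. In this case Lemma 3 applies. Insert (11) into (8), let $n\to\infty$, and then let $m\to\infty$. The result is $E_T\le\mathcal DQ_T$.

(d) For large $m$, (11) gives $\widetilde Q_i\le C'-\beta i$ for all $i$, with constants $C',\beta>0$. Take $\eta:=\min\{1/2,\beta/(2N)\}$. For small $\varepsilon$, Lemma 2 applies with an infinite horizon, and the run is unbounded by (6). By (4), $\widetilde E_i\ge\rho(\beta i-C')$, so the disagreement does not vanish. Finally, Lemma 1 gives $\theta_k[i]\ge L\rho'\varepsilon|s_k[i]|/2$, and the input is periodic and nonzero. ∎

**Remark 1** Items (a) and (b), with the bound $\mathcal K$, also hold for the variable parameters of [1], provided that $0<\inf\mu_k[i]\le\sup\mu_k[i]\le\mu$ and the $\delta_k[i]>0$ are bounded. The first inequality of Lemma 1 remains valid, so the proof is the same.

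## 4. APPLICATION TO PROTOCOL DESIGN

### 4.1. The largest class of fixed matrices

We consider only matrices with $P^i\to J$. Otherwise consensus fails for some initial estimates even with zero costs.

**Theorem 2** (Exact threshold) Let $P[i]=P$ be a constant protocol such that $X=P-J$ has spectral radius less than one. Put $w:=w_{2/\mu}(X)$.

(a) If $w<1$, the conclusions of Theorem 1(b) hold, and $\mathcal D\le\rho w^2/(1-w^2)$.

(b) If $w=1$, every run is bounded, but $\mathcal D=\infty$.

(c) If $w>1$, there is an unbounded run as in Theorem 1(d).

(d) In all cases, $\mathcal D$ is the least $K\ge0$ (infinite if there is none) such that
$$\|Xv\|^2\le K\big(\|v\|^2-\|Xv\|^2+c\|v-zXv\|^2\big)\tag{12}$$
for all $v\in\mathbb C^N$ with $Jv=0$ and all complex $z$ with $|z|=1$.

*Proof.* The protocol is stable, and $Q_T$ is the left side of (1). Since $XJ=JX=0$, input components along $\mathbf 1$ only add nonnegative terms to (1). By Fact 1, $Q_T\ge0$ for all inputs if and only if $w\le1$. Theorem 1 now gives (c) and the boundedness in (b).

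(a) Take $r\in(w,1)$, and write $X^n=\rho r^n\Pi U^n$ on $\mathbb C^N$. Define $y[0]=0$ and $y[i+1]=rU(y[i]+s[i])$. Then $e[i]=\rho\Pi y[i]$, and
$$q[i]=\rho\big(\|y[i]+s[i]\|^2-\|y[i]\|^2\big)=\rho\big(r^{-2}\|y[i+1]\|^2-\|y[i]\|^2\big).$$
Summing gives $Q_T\ge\rho(r^{-2}-1)\sum_{i<T}\|y[i]\|^2\ge\rho^{-1}(r^{-2}-1)E_T$. Apply Theorem 1(b) and let $r\downarrow w$.

(b) Suppose that $\mathcal D=\mathcal K<\infty$. By (4), $Q_T\ge\beta\sum_{i<T}\|s[i]\|^2$ for some $\beta>0$. Replacing $X$ by $(1+t)X$, with $t>0$, changes $Q_T$ by at most
$$2\sum_{n\ge1}\big((1+t)^n-1\big)\|X^n\|_2\ \sum_{i<T}\|s[i]\|^2 .$$
By stability, the coefficient is less than $\beta$ for small $t$. Then $(1+t)X\in\mathcal C_\rho$, which contradicts $w=1$.

(d) Suppose that (12) holds. Extend an input of length $T$ by zeros, and put $f[i]=0$ for $i<0$. Then $f$ decays geometrically, $E_T\le\sum_i\|Xf[i]\|^2$, and
$$Q_T=\sum_{i\in\mathbb Z}\big(\|f[i]\|^2-\|Xf[i]\|^2+c\|f[i]-Xf[i-1]\|^2\big).\tag{13}$$
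Parseval's identity gives $E_T\le KQ_T$, so $\mathcal D\le K$.

Conversely, let $\mathcal D<\infty$. Apply (8) to the two inputs for which $f[i]$ is the real or the imaginary part of $z^{-i}v$. Add the results, divide by $T$, and let $T\to\infty$. This gives (12) with $K=\mathcal D$. ∎

**Example 1** Let $N\ge3$, let $u,v\in Z$ be orthonormal, and let $P=J+\beta uv^T$ with $\beta>0$. Then $P^2=J$, so plain averaging ends after two steps for every $\beta$. The consensus theorem of [1] requires $\beta<1$. Condition (1) reduces to $\rho I+zX+\bar zX^T\succeq0$ for $|z|=1$, that is, to $\beta\le\rho$. Thus $w=\mu\beta/2$. The method reaches consensus whenever $\beta<2/\mu$, and it can diverge whenever $\beta>2/\mu$.

We also obtain the sharp quantitative form of [1, Theorem 1(c)]. For $\sigma\in[0,1)$, define
$$\varphi_\mu(\sigma):=\frac{\sigma^2}{1-\sigma^2+c(1-\sigma)^2}=\frac{\mu\sigma^2}{2(1-\sigma)(1-\sigma+\mu\sigma)} .$$
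This function is increasing, because $1/\varphi_\mu(\sigma)=2x+\rho x^2$ with $x=1/\sigma-1$.

**Corollary 1** If $\|X[i]\|_2\le\sigma<1$ for all $i$, then $\mathcal D\le\varphi_\mu(\sigma)$. Equality holds for every constant symmetric protocol with $\|X\|_2=\sigma$.

*Proof.* The case $\sigma=0$ is immediate. Otherwise $S:=\sum_{i<T}\|f[i]\|^2\ge E_T/\sigma^2$. By (3) and the triangle inequality,
$$Q_T\ge S-E_T+c\big(\sqrt S-\sqrt{E_T}\big)^2\ge E_T/\varphi_\mu(\sigma).$$
For equality, use in (12) an eigenvector with eigenvalue $\pm\sigma$, together with $z=\pm1$. ∎

### 4.2. A lower bound for time-varying protocols

For a connected undirected graph, let $\sigma^\star$ be the minimum of $\|P-J\|_2$ over compatible symmetric matrices with $P\mathbf 1=\mathbf 1$. This is the optimal value of the design problem of Xiao and Boyd [6]. The following theorem does not require periodicity.

**Theorem 3** (Limits of switching) Consider a protocol with $\mathcal D<\infty$ that is compatible with a directed graph. If $\mu<1$, assume also that $\|P[i]\|_2=1$ for all $i$.

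(a) (Comparison with the time average) Every limit point $\bar P$ of $\frac1n\sum_{i<n}P[i]$ is a compatible constant protocol, and at least one exists. Its worst-case total disagreement satisfies
$$\mathcal D(\bar P)\le\max\Big\{1,\frac{2-\mu}{\mu}\Big\}\,\mathcal D .$$

(b) (Optimal protocol) If the graph is connected and undirected, then
$$\mathcal D\ge\begin{cases}\varphi_\mu(\sigma^\star)&\text{if }\mu\ge1,\\[2pt] \dfrac{\mu}{2-\mu}\,\varphi_1(\sigma^\star)&\text{if }\mu<1.\end{cases}$$
For $\mu\ge1$, any fixed symmetric matrix attaining $\sigma^\star$ attains this bound. It is therefore optimal among all compatible protocols.

*Proof.* By Lemma 3 the matrices are bounded, so limit points exist. They inherit the zero pattern and the row and column sums. Put $\bar X:=\bar P-J$, $K:=\max\{1,c\}\mathcal D$, and $c_0:=\min\{1,c\}$, and define
$$F(e,f):=K\big(\|f\|^2-\|e\|^2+c_0\|f-e\|^2\big)-\|e\|^2 .$$
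The coefficient of $\|e\|^2$ in $F$ is $K(c_0-1)-1<0$. Hence $F$ is concave in $e$, and $F(e,0)\le0$.

Every bounded sequence $f[i]\in Z$ arises from a bounded input, namely $s[0]=f[0]$ and $s[i]=f[i]-X[i-1]f[i-1]$. We claim that
$$\sum_{i<n}F\big(X[i]f[i],f[i+1]\big)\ge-o(n).\tag{14}$$
If $c\le1$, this is (8), up to a bounded initial term. If $c>1$, the norm assumption gives $\sum_{i<T}(\|f[i]\|^2-\|e[i]\|^2)\ge0$. Therefore
$$Q_T\le c\sum_{i<T}\big(\|f[i]\|^2-\|e[i]\|^2+\|f[i]-e[i]\|^2\big),$$
and (14) again follows from (8).

(a) Take an input of length $T$ for the constant protocol $\bar P$. Denote its vectors $f[0],\dots,f[T-1]$ by $v_0,\dots,v_{T-1}$, and its sums by $\bar E_T$ and $\bar Q_T$. Put $v_T:=0$, and extend $v_l$ to all integers with period $T+1$.

Apply (14) to each of the $T+1$ shifts of this sequence, and add the results. We obtain
$$\sum_{i<n}G(X[i])\ge-o(n),\qquad G(Y):=\sum_{l=0}^{T}F(Yv_{l-1},v_l).$$
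The function $G$ is continuous and concave, so Jensen's inequality gives $G(\bar X)\ge0$. Its term with $l=T$ is nonpositive and may be dropped. Since $v_{-1}=0$ and $c_0\le c$, the remaining terms give $\bar E_T\le K\bar Q_T$. Theorem 1(b) yields $\mathcal D(\bar P)\le K$.

(b) The matrix $(\bar P+\bar P^T)/2$ is compatible, so $\sigma:=\|(\bar X+\bar X^T)/2\|_2\ge\sigma^\star$. Choose a unit vector $u\in Z$ and $z\in\{-1,1\}$ with $z\langle\bar Xu,u\rangle=\sigma$. Applying (14) to $f[i]=z^iu$ and using Jensen's inequality gives $F(z\bar Xu,u)\ge0$.

Write $z\bar Xu=\sigma u+v$ with $v\perp u$. Removing $v$ can only increase $F$, so
$$K\big(1-\sigma^2+c_0(1-\sigma)^2\big)\ge\sigma^2 .$$
The bracket is at most $2-2\sigma$, which forces $\sigma<1$. Hence $K\ge\varphi_{\max\{\mu,1\}}(\sigma)\ge\varphi_{\max\{\mu,1\}}(\sigma^\star)$, and this is the stated bound. Attainment follows from Corollary 1. ∎

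### 4.3. Sharpness on paths

We now show that neither the threshold $\mu=1$ nor the factor $(2-\mu)/\mu$ can be improved. The protocol below implements the lifted walk of [9] with alternating exchanges.

**Protocol 1** On the path $1,\dots,N$, put $\beta:=1/(2N)$. At time $i$, each pair $(k,k+1)$ with $k\equiv i\pmod 2$ applies the matrix
$$\begin{bmatrix}\beta&1-\beta\\1-\beta&\beta\end{bmatrix}.$$
Unpaired nodes keep their values. Each resulting $P[i]$ is symmetric and stochastic, so it has norm one.

**Theorem 4** (The gain is attained) Fix $\mu\in(0,1)$ and let $N\to\infty$. Every constant protocol compatible with the path has $\mathcal D\ge(1-o(1))N^2/\pi^2$, whereas Protocol 1 has
$$\mathcal D=(1+o(1))\,\frac{\mu}{2-\mu}\,\frac{N^2}{\pi^2}.$$

*Proof. Fixed matrices.* Compare the sum of the first $k$ rows of $P$ with the sum of its first $k$ columns. This gives $P_{k,k+1}=P_{k+1,k}$, so $P$ is symmetric and
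$$x^T(I-P)x=\sum_kP_{k,k+1}(x_k-x_{k+1})^2 .$$
We check that the bound of [18] for stochastic matrices also holds for real weights. Let
$$u_k:=\cos\frac{(k-1/2)\pi}N,\qquad v_k:=(-1)^k\sin\frac{(k-1/2)\pi}N .$$
Then $u\in Z$, $\|u\|=\|v\|$, and $|u_k-u_{k+1}|=\tan\frac{\pi}{2N}\,|v_k-v_{k+1}|$. With $\sigma:=\|X\|_2$, it follows that $1-\sigma\le(1+\sigma)\tan^2\frac\pi{2N}$, that is, $\sigma\ge\cos(\pi/N)$.

If $\sigma\ge1$, then $\mathcal D=\infty$ by Lemma 3. Otherwise Corollary 1 gives $\mathcal D\ge\varphi_\mu(\cos(\pi/N))=(1+o(1))N^2/\pi^2$. By Theorem 3(a), this also proves the lower bound for Protocol 1.

*Modes of Protocol 1.* Extend $x\in Z$ to the residues modulo $2N$ by $x_{1-k}=x_k$. The residues of either parity list every entry of $x$ exactly once. For $y=P[i]x$ and every residue $k\equiv i\pmod2$,
$$y_{k+1}=(1-\beta)x_k+\beta x_{-k}.$$
At time $i$, use the coordinates
$$\hat x(\alpha):=N^{-1/2}\sum_{k\equiv i\ (\mathrm{mod}\ 2)}x_k\,\mathrm e^{-\mathrm j\alpha k},\qquad\alpha=\frac{\pi l}N,\quad l=1,\dots,N-1,$$
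where $\mathrm j^2=-1$. They preserve the norm on $Z$. In these coordinates,
$$\hat y(\alpha)=\mathrm e^{-\mathrm j\alpha}\big((1-\beta)\hat x(\alpha)+\beta\,\overline{\hat x(\alpha)}\big).$$
With $r:=1-1/N$, the real and imaginary parts of each coordinate therefore evolve by the constant matrix
$$A=\begin{bmatrix}\cos\alpha&r\sin\alpha\\-\sin\alpha&r\cos\alpha\end{bmatrix}.$$
Its spectral radius is less than one, because $\det A=r\in(0,1)$ and $|\operatorname{tr}A|<1+r$.

*The upper bound.* Extend an input of length $T$ by zeros, and apply (13) to each mode with $A$ in place of $X$. Parseval's identity gives
$$Q_T\ge c\kappa\sum_i\|f[i]\|^2\ge c\kappa E_T,$$
provided that $\kappa>0$ is a lower bound, for all $\alpha$ and all $z=\mathrm e^{\mathrm j\omega}$, on the eigenvalues of
$$H:=(I-zA)^*(I-zA)+(I-A^TA)/c .$$
Put $t:=2-2\cos\alpha\cos\omega$ and $\gamma:=(1-r^2)/c\ge1/(cN)$. Then
$$H_{11}=t,\qquad H_{22}=rt+(1-r)^2+\gamma,\qquad|H_{12}|^2=\big((1-r)^2+4r\sin^2\omega\big)\sin^2\alpha .$$
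We have $t\ge2|\sin\alpha\sin\omega|$ and $t\ge2-2|\cos\alpha|\ge\sin^2\alpha$. Hence
$$\det H=r(t^2-4\sin^2\alpha\sin^2\omega)+(1-r)^2(t-\sin^2\alpha)+\gamma t\ge\gamma t .$$
Also $t\ge t_0:=2-2\cos(\pi/N)>0$. Thus $H$ is positive definite, and
$$\frac1{\lambda_{\min}(H)}\le\frac{\operatorname{tr}H}{\det H}\le\frac{2t+N^{-2}+\gamma}{\gamma t}\le2cN+\frac{1+c/N}{t_0}.$$
Theorem 1(b) now gives
$$\mathcal D\le2N+\frac{1/c+1/N}{t_0}=(1+o(1))\frac{N^2}{c\pi^2}.\qquad∎$$

## 5. FINAL REMARKS

We have found the sharp replacement for the spectral norm condition of [1] when the average-preserving matrix is fixed. The operator radius $w_{2/\mu}$ ranges from the spectral radius, for small steps, through the numerical radius to the spectral norm. The enlarged class retains optimality and consensus. It does not retain the monotone approximation property of [1], which fails for $\|P\|_2>1$. We have also shown that predetermined switching can reduce the worst-case total disagreement only if $\mu<1$.

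The lower bounds use time-varying costs chosen with knowledge of the protocol, as the model of [1] permits. They do not cover fixed costs, scalar estimates, data-dependent weights, or methods with additional memory. We also leave open which matrices with $w_{2/\mu}(P-J)=1$ guarantee consensus.
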